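# Full Conformal Prediction under Dependent Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out full conformal prediction runs a randomized training algorithm $N+1$ times. If the algorithm is permutation invariant in distribution, independent seeds give a valid p-value, and Sornwanee (2026) showed on three data points that a shared seed need not. We determine all joint laws of the seeds that are valid for every such algorithm. They are the independent law and its perturbations by antisymmetric functions of adjacent calibration seeds. In particular, exchangeable seeds must be independent, and an exactly valid generator of uniform seeds can save at most two random bits. We also find what a shared seed can cost. The smallest possible mean of the p-value is exactly $\frac1{N+1}\sum_{j\le N+1}\frac1j$, and the worst-case coverage at a fixed level $\alpha$ is $\exp(-k\ln k+O(k))$, where $k=\lfloor\alpha(N+1)\rfloor$.

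## 1. Full conformal prediction

Let $n=N+1$ with $N\ge2$, and let $Z=(Z_1,\dots,Z_n)\in\mathcal Z^n$ be exchangeable, with $Z_n$ the test point. Write $z_{-i}$ for the list $z$ with entry $i$ deleted and the other entries kept in order.

A seed takes values in $\Xi$, which is either $\{0,\dots,M-1\}$ with $M\ge2$, or $[0,1)$. Its uniform law is $\nu$. A *seeded non-conformity measure* is a measurable real function $t(w,z;\xi)$: it trains on the list $w\in\mathcal Z^N$ with seed $\xi$, and then scores the point $z$.

> **Algorithm 1. Conformal p-value with seed law $\mu$**
>
> 1. Draw $(\xi_1,\dots,\xi_n)\sim\mu$, independently of $Z$.
> 2. For each $i$, set $S_i=t(Z_{-i},Z_i;\xi_i)$.
> 3. Return $P=\frac1n\#\{i\le n:S_i\le S_n\}$.

We keep the orientation of Sornwanee (2026), in which small scores are unusual. The prediction set consists of the labels whose p-value exceeds $\alpha$ (Vovk et al., 2005). Its coverage is $\mathbb P(P>k/n)$ with $k=\lfloor\alpha n\rfloor$. Throughout, $1\le k\le N$.

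The measure $t$ is *permutation invariant in distribution* if, for every $w$, every $z$ and every reordering $w^\sigma$ of $w$,

$$t(w,z;\xi)\overset{d}{=}t(w^\sigma,z;\xi),\qquad \xi\sim\nu. \tag{D}$$

All our counterexamples have the stronger property that the law of the whole fitted function $t(w,\cdot\,;\xi)$ does not depend on the order of $w$.

## 2. Dependent seeds

Seeds are often dependent. One may reuse a single seed, add $i$ to a base seed, or derive all seeds from a short master seed.

If (D) is known to hold conditionally on some part of the randomness, such as a network's initialization, that part can be shared. We condition on it and absorb it into $t$. About the rest we assume only (D). Define

$$\operatorname{ex}_k(\mu)=\sup\ \mathbb P(P\le k/n)-k/n,$$

where the supremum is over all data spaces, all exchangeable data and all $t$ satisfying (D). Call $\mu$ *safe at rank $k$* if $\operatorname{ex}_k(\mu)\le0$. We ask:

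> *Which seed laws are safe, and how much coverage is left when the seed is simply shared?*

### 2.1 Prior works

**Sufficient conditions.** Barber et al. (2023), Bian and Barber (2023), Lee et al. (2023) and Bai and Jin (2024) remark that symmetry of a randomized algorithm may be read in distribution. For the leave-one-out routine, Sornwanee (2026) proves validity under an added conditional independence assumption. Bhattacharyya et al. (2026) give a sufficient condition on an array of seeds for their tournament method. We know of no earlier converse. Our results concern Algorithm 1, and not the variant that fits one model to all $n$ points.

**Counterexamples.** Sornwanee's example has $N=2$, a shared seed, and miscoverage $1/2$ at level $1/3$. Given a shared seed, Algorithm 1 is a permutation test whose permutations do not form a group. Such tests can be invalid (Hemerik and Goeman, 2018; Ramdas et al., 2023), and Barber and Ramdas (2026, Example 9) give a severe example for a different set of permutations. These works do not determine the worst case of Algorithm 1.

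**Borrowed tools.** We use the distribution of records (Rényi, 1962), the decomposition of Hoeffding (1948), window minima as markers (Schleimer et al., 2003), and the sampling argument of Newman (1991). Up to edge direction, the leave-one-out permutations define the rotator graph of Corbett (1992). The case $k=1$ of Theorem 1 is a feedback vertex set problem on that graph, of the kind studied by Kuo et al. (2009).

## 3. How much can a shared seed cost?

We begin with a measure under which the true label receives a p-value of about $(\ln n)/n$.

Let $x$ be a list of $n$ distinct numbers, and write $\pi_ix=(x_{-i},x_i)$. Call position $p$ a *record* if $x_p<x_q$ for all $q>p$. Let $R(x)$ be the number of records, and set

$$f(x)=\sum_{p\text{ a record}}2^{-p}\in(0,1).$$

**Lemma 1.** *For $i<n$, we have $f(\pi_ix)<f(x)$ if $i$ is a record, and $f(\pi_ix)>f(x)$ otherwise.*

*Proof.* Positions before $i$ keep their status, because the set of entries after each of them is unchanged. Let $p$ be the position of $\min(x_i,\dots,x_n)$. It is the first record at or after $i$.

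If $p>i$, this entry becomes a record at position $p-1$, and $2^{-(p-1)}>\sum_{q=p}^n2^{-q}$. If $p=i$, it moves to the end. Then $n$ is the only record of $\pi_ix$ at or after $i$, whereas $x$ has both $i$ and $n$. ∎

To obtain (D), take $\mathcal Z=\{1,\dots,K\}$ with $K\ge n$, and let $\xi\in[0,1)$ encode a uniformly random permutation $\rho$ of $\mathcal Z$. Define

$$t(w,z;\xi)=f\big(\rho(w_1),\dots,\rho(w_N),\rho(z)\big) \tag{1}$$

if the $n$ arguments are distinct, and $t=0$ otherwise.

Suppose $w$ has distinct entries. Let $\tau$ send each $w_i$ to $w_{\sigma(i)}$ and fix the rest of $\mathcal Z$. The function fitted to $w^\sigma$ with $\rho$ equals the function fitted to $w$ with $\rho\circ\tau$, and $\rho\circ\tau$ is again uniform. If $w$ has a repeat, both fitted functions vanish. So (D) holds, and it would hold for any other choice of $f$.

Now take $K=n$, let $Z$ be a uniformly random arrangement of $\mathcal Z$, and share the seed. By Lemma 1, $nP=R(\rho(Z))$. The record indicators of a uniform permutation are independent, so

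$$nP\overset d=R_n:=B_1+\dots+B_n,\qquad B_j\sim\text{Bernoulli}(1/j)\text{ independent}. \tag{2}$$

For i.i.d. uniform data on $\{1,\dots,K\}$, (2) holds up to total variation $n^2/K$, which can be made arbitrarily small.

This example is exactly extremal for the mean of $P$, and nearly extremal for coverage. Let $H_n=\sum_{j\le n}1/j$. Let $W(n,k)$ be the infimum of the coverage $\mathbb P(P>k/n)$ over exchangeable data and measures satisfying (D), when one uniform seed in $[0,1)$ is shared.

**Theorem 1.** *In this setting, the following hold.*

1. *The smallest possible value of $\mathbb E[P]$ is $H_n/n$.*
2. *For all $n$ and $k$,*
$$\frac1{(k+1)!}\le W(n,k)\le\min\left\{\frac{\binom Nk}{(k+1)!},\ \frac{(\ln n)^k}{k!}\right\}.$$
3. *For all $n$, $W(n,1)=1/2$ and $W(n,k)\le3e^{-k/4}$. If $n\ge e^{k+1}$, then also $W(n,k)\ge e^{-k-1}$.*

*The lower bounds hold for every exchangeable seed law and every $t$, with or without (D).*

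The proof is in Appendix A. For fixed $\alpha\in(0,1)$, part 2 gives

$$\ln W(n,k)=-k\ln k+O_\alpha(k).$$

For example, with $N=999$, a nominal 95% set can have coverage below $10^{-22}$. Part 3 shows that lowering the level is no remedy: even $\alpha=1/n$ guarantees only coverage $1/2$.

## 4. Examples of safe seed laws

### 4.1 Independent seeds

Let $\mu=\nu^n$. Given $Z=z$, the scores are independent, and by (D) the law of $S_i$ depends only on $z_i$ and the multiset of entries of $z$. The scores are therefore exchangeable, and $P$ is valid. This is a case of Theorem 1 of Sornwanee (2026).

### 4.2 Antisymmetric dependence between neighbors

Exchanging two adjacent data points exchanges the inputs of their two runs exactly, including the order of the training lists. This leaves room for some dependence.

Take $M=3$. Let $\xi_2=\xi_1$ with probability $1/3$, and $\xi_2=\xi_1+1\pmod3$ otherwise. Let $\xi_1$ and the remaining seeds be independent and uniform. The density with respect to $\nu^n$ is $1+\kappa(\xi_1,\xi_2)$, where $\kappa$ is the antisymmetric payoff matrix of rock–paper–scissors.

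Theorem 2 below shows that this law is safe. Sornwanee's condition does not cover it, since for $t(w,z;\xi)=\xi$ the scores are not exchangeable.

## 5. General necessary and sufficient condition: independence up to adjacent antisymmetry

The mechanism of Section 4.2 is the only one available.

**Definition 1.** A seed law $\mu$ is *independent up to adjacent antisymmetry* if it has a density with respect to $\nu^n$ of the form

$$h(\xi)=1+\sum_{i=1}^{N-1}\kappa_i(\xi_i,\xi_{i+1}),\qquad \kappa_i(u,v)=-\kappa_i(v,u), \tag{3}$$

with each $\kappa_i$ bounded and measurable.

**Theorem 2 (main theorem).** *For any law $\mu$ on $\Xi^n$, the following are equivalent.*

- *(a) $\mu$ is safe at some rank $k\in\{1,\dots,N\}$.*
- *(b) $\mu$ is safe at every rank.*
- *(c) $\mu$ is independent up to adjacent antisymmetry.*

Appendix B shows that, under (3), $P$ has the same law as under independent seeds. For the converse, Appendix C builds a family of algorithms whose average miscoverage is exactly $k/n$, whatever $\mu$ is. Safety forces every member of the family to have miscoverage exactly $k/n$, and these equalities force (3).

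**Corollary 1.** *Let $\mu$ be safe.*

1. *The test seed $\xi_n$ is uniform and independent of $(\xi_1,\dots,\xi_N)$.*
2. *If $(\xi_1,\dots,\xi_N)$ is exchangeable, then $\mu=\nu^n$.*
3. *If $\Xi$ is finite and each seed is uniform, no seed vector has probability above $4M^{-n}$.*

Thus shared seeds, consecutive seeds, and seeds drawn without replacement from a finite $\Xi$ are unsafe at every rank.

The proof is quantitative, and it also gives the cost of approximate validity. Let $M=2^b$. A *generator with $s$ bits* is a map $\{0,1\}^s\to\Xi^n$ under which a uniform input makes each seed uniform. Let $s(\varepsilon)$ be the least $s$ for which some generator has $\operatorname{ex}_k\le\varepsilon$.

**Theorem 3.** *We have $nb-2\le s(0)\le nb$. If $M\ge n$ and $0<\varepsilon\le1$, then*

$$\frac1{13}\le\frac{s(\varepsilon)}{\min\{nb,\ b+\log_2(1/\varepsilon)\}}\le5 .$$

## 6. Conclusion

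When (D) is all that is known about the algorithm, independence of the seeds is necessary for exact validity, apart from the exception (3). A shared seed can reduce coverage to a factorially small number. Theorem 1 determines the order of $\ln(1/W(n,k))$ for $k\le\ln n-1$ and for $k\ge(\ln n)^{1+\delta}$ with fixed $\delta>0$. We have not determined it in between.

These are worst-case statements, and a particular training method may behave much better. The problem can also be avoided by changing the routine. With the rotated training lists $(z_{i+1},\dots,z_n,z_1,\dots,z_{i-1})$ and a shared seed, $P$ is a standard permutation p-value for the cyclic group, and is valid for every $t$.

## Appendix A. Shared seeds

**Lemma 2.** *Let $V$ be an exchangeable list, $F$ a real measurable function, and $G$ a group of permutations of the positions. Then*

$$\mathbb P\big(F(gV)\le F(V)\text{ for all }g\in G\big)\ge1/|G|.$$

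*Proof.* Let $E$ be the set of lists that maximize $F$ on their own orbit. At least one of the lists $gV$, $g\in G$, lies in $E$, and each does so with the same probability. ∎

Next we truncate the record score. Fix $2\le L\le n$, and let $x$ have distinct entries in $\{1,\dots,K\}$. Let $\bar x$ be the window of its last $L$ entries. Define

$$f_L(x)=\begin{cases}K+1&\text{if }x_n=\min\bar x,\\ \min\bar x+f(\bar x)&\text{otherwise.}\end{cases}$$

**Lemma 3.** *If $x_n\ne\min\bar x$, then $\#\{i:f_L(\pi_ix)\le f_L(x)\}\le R(\bar x)-1$.*

*Proof.* If $\pi_ix$ ends with the minimum of its own window, its score is $K+1>f_L(x)$. This covers the position $i$ of $\min\bar x$, which is a record of the window. Consider the other moves.

If $i$ lies in the window, the window minimum is unchanged. By Lemma 1, the score increases unless $i$ is a record of the window.

If $i$ precedes the window, the window loses its first entry and gains $x_i$, which is not its new minimum. If the lost entry was $\min\bar x$, the minimum rises by at least $1$. Otherwise the minimum keeps its value and moves one step left, which increases $f$ because it is the first record. In both cases the score increases. ∎

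**Proof of Theorem 1.** *Lower bounds.* For exchangeable seeds, the list $V=((Z_i,\xi_i))_{i\le n}$ is exchangeable. With $F(V)=t(Z_{-n},Z_n;\xi_n)$, we have $S_i=F(\pi_iV)$.

Apply Lemma 2 to the group of all permutations of the last $k+1$ positions. It contains $\pi_{n-k},\dots,\pi_n$, so $\mathbb P(nP\ge k+1)\ge1/(k+1)!$.

Apply it next to the cyclic group generated by $\pi_i$, which has order $n-i+1$. This gives

$$\mathbb P(S_i\le S_n)\ge\frac1{n-i+1}.$$

Let $Q_L$ count the indices $i>n-L$ with $S_i\le S_n$. Then $\mathbb E[Q_L]\ge H_L$, and $L=n$ gives $\mathbb E[P]\ge H_n/n$. If $n\ge e^{k+1}$, take $L=\lfloor e^{k+1}\rfloor$. Then

$$k+1\le\ln(L+1)\le H_L\le k+L\,\mathbb P(Q_L>k),$$

so the coverage is at least $1/L\ge e^{-k-1}$.

*Upper bounds.* Example (2) has $\mathbb E[P]=H_n/n$. The event $R_n>k$ requires $k$ of $B_2,\dots,B_n$ to equal $1$. Hence

$$W(n,k)\le\mathbb P(R_n>k)\le\sum_{\substack{J\subseteq\{2,\dots,n\}\\|J|=k}}\ \prod_{j\in J}\frac1j .$$

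Each product is at most $1/(k+1)!$. The sum is also at most $(H_n-1)^k/k!\le(\ln n)^k/k!$. This proves parts 1 and 2.

Using $f_L$ in place of $f$ in (1), Lemma 3 gives

$$W(n,k)\le1/L+\mathbb P(R_L>k+1). \tag{4}$$

With $L=2$ we get $W(n,1)\le1/2$, matching part 2.

For general $k$, put $L=\lfloor e^{k/4}\rfloor$, and note that $(k/4)^k/k!\le(e/4)^k\le e^{-k/4}$. If $L=1$, the bound $3e^{-k/4}$ exceeds $1$. If $L>n$, part 2 gives $W(n,k)\le e^{-k/4}$. Otherwise (4) gives $W(n,k)\le2e^{-k/4}+(\ln L)^k/k!\le3e^{-k/4}$. ∎

## Appendix B. Antisymmetric terms cancel

**Lemma 4.** *Under (D) and (3), $P$ has the same law as under $\nu^n$.*

*Proof.* Work under independent uniform seeds. Fix $\alpha$ and $i\le N-1$, and set

$$q(z,u,v)=\mathbb P(P\le\alpha\mid Z=z,\ \xi_i=u,\ \xi_{i+1}=v).$$

Let $z'$ be $z$ with entries $i$ and $i+1$ exchanged. Then $z'_{-i}=z_{-(i+1)}$ and $z'_{-(i+1)}=z_{-i}$. Passing from $(z,u,v)$ to $(z',v,u)$ therefore exchanges the values of $S_i$ and $S_{i+1}$.

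The other scores are conditionally independent, and by (D) their laws do not change. Since $P$ is symmetric in $S_1,\dots,S_N$, we get $q(z',v,u)=q(z,u,v)$.

By exchangeability, $\mathbb E[q(Z,u,v)]$ is symmetric in $(u,v)$, so it integrates to zero against $\kappa_i$. Summing over $i$ gives $\mathbb E[h(\xi)\mathbf 1\{P\le\alpha\}]=\mathbb E[\mathbf 1\{P\le\alpha\}]$. ∎

## Appendix C. Keyed algorithms

In this appendix $\Xi$ is finite, $k$ is fixed, and $\varepsilon=\operatorname{ex}_k(\mu)$. Norms are taken under uniform laws.

Every function $g$ of independent variables $(U_i)$ has a Hoeffding decomposition

$$g=\sum_Ig_I,\qquad g_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbb E[g\mid U_J].$$

The component $g_I$ averages to zero in each of its arguments. It vanishes if $g$ ignores some variable in $I$. We apply this to the density $h=M^n\mu$, for which $h_\emptyset=1$.

### C.1 Construction

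Let $Z$ be a uniformly random arrangement of the labels $1,\dots,n$. Fix $2\le d\le n$, and call labels $1,\dots,d$ *marked*. A *table* gives each marked label $j$ two values $v_j(0),v_j(1)$, possibly equal, and gives each unmarked label $j$ one value $v_j$. Different labels never share a value.

A training list $w$ without repeats omits exactly one label $j$. If $j$ is marked, the *view* of $w$ consists of $j$ and the position in $w$ of each other marked label. Assign a *key* in $\Xi$ to every view, and define

$$t(w,z;\xi)=\begin{cases}v_j\big(\mathbf 1\{\xi=\text{key of the view of }w\}\big)&j\text{ marked},\\ v_j&j\text{ unmarked}.\end{cases}$$

Set $t=0$ on lists with repeats. The fitted function is constant, and its law depends only on $j$. So (D) holds for every assignment $a$ of keys. Let $\Psi(a)=\mathbb P(P\le k/n)$.

For $u\in\{0,1\}^d$, let $\varphi_l(u)$ indicate that label $l$ has one of the $k$ smallest values when each marked label $j$ takes the value $v_j(u_j)$. Let $\gamma_l$ be the coefficient of $u_1\cdots u_d$ in the multilinear expansion of $\varphi_l$. Then

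$$\sum_l\varphi_l=k,\qquad\sum_l\gamma_l=0. \tag{5}$$

A *placement* $p$ lists the positions $p(1),\dots,p(d)$ of the marked labels in $Z$. Each placement has probability $\theta=(n-d)!/n!\ge n^{-d}$. It determines $d$ distinct views, whose keys we call $a^p_1,\dots,a^p_d$.

If $p(j)=n$, put $(\varphi_p,\gamma_p)=(\varphi_j,\gamma_j)$. If no marked label is at position $n$, let $(\varphi_p,\gamma_p)$ be the average of $(\varphi_l,\gamma_l)$ over unmarked $l$. Then

$$\Psi(a)=\theta\sum_p\mathbb E_\mu\Big[\varphi_p\big((\mathbf 1\{\xi_{p(j)}=a^p_j\})_{j\le d}\big)\Big]. \tag{6}$$

### C.2 Averaging over the keys

Regard the keys as independent uniform variables.

**Lemma 5.** *We have $\varepsilon\ge0$. The Hoeffding component of $\Psi$ on any set of $m\ge1$ keys has $L^1$ norm at most $2^{m+1}\varepsilon$.*

*Proof.* Given the data and the seeds, the $d$ indicators in (6) are independent Bernoulli$(1/M)$. The test label is uniform, so (5) gives $\mathbb E[\Psi]=k/n$.

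Since $\Psi\le k/n+\varepsilon$ everywhere, we get $\varepsilon\ge0$ and $\|\Psi-k/n\|_1\le2\varepsilon$. The component is a signed sum of $2^m$ conditional expectations of $\Psi-k/n$. ∎

**Lemma 6.** *Let $p$ have range $I$. The component of its term in (6) on its $d$ keys is*

$$\theta M^{-d}\gamma_p\,h_I(a^p), \tag{7}$$

*where $a_j^p$ is put in coordinate $p(j)$. No other term contributes to this component of $\Psi$, except when $I=\{i,i+1\}$. In that case, the placement with the two marked labels exchanged also contributes.*

*Proof.* Every monomial of $\varphi_p$ other than $u_1\cdots u_d$ ignores a key. The expectation of the top monomial is

$$\mu\big(\xi_{p(j)}=a^p_j\text{ for all }j\big)=M^{-d}\sum_{J\subseteq I}h_J(a^p),$$

which gives (7). Another placement can contribute only if it has the same $d$ views.

If $d\ge3$, the relative order of any two marked labels can be read from the view of a third. Given these orders, the views determine all the positions.

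If $d=2$, let $r_j$ be the position of the other marked label in the view of $j$. Then $(r_1,r_2)=(p(2)-1,p(1))$ when $p(1)<p(2)$, and $(r_1,r_2)=(p(2),p(1)-1)$ otherwise. The first case has $r_1\ge r_2$ and the second has $r_1\le r_2$. So $p$ is determined unless $r_1=r_2$, which is the adjacent case. ∎

### C.3 Two tables

**Table A, for $d\le N$.** Put $e=\min\{k-1,N-d\}$ and $q=k-1-e$, so that $0\le q\le d-1$. Give one unmarked label the value $0$. Give $e$ unmarked labels values below $-1$, and the other unmarked labels values above $1$. Take $v_j(1)\in(-1,0)$ and $v_j(0)\in(0,1)$.

The label at $0$ has $\varphi=\mathbf 1\{u_1+\dots+u_d\le q\}$. Its top coefficient is

$$\sum_{m\le q}(-1)^{d-m}\binom dm=(-1)^{d-q}\binom{d-1}q\ne0.$$

The other unmarked labels have constant ranks. Hence $|\gamma_p|\ge1/n$ whenever $n$ is not in the range of $p$. By (5), we also have $\gamma_1+\dots+\gamma_d\ne0$.

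**Table B, for $d\le n$.** Start from the values of Table A for $d-1$ marked labels, with label $d$ at $0$. Mark label $d$, with $v_d(1)=0$ and with $v_d(0)$ above all other values. Since $k<n$,

$$\varphi_d=u_d\,\mathbf 1\{u_1+\dots+u_{d-1}\le q\},$$

so $|\gamma_d|\ge1$. For $d=2$ we have $\varphi_2=u_2(1-u_1)$ and $\varphi_1=1-\varphi_2$, so $(\gamma_1,\gamma_2)=(1,-1)$.

**Lemma 7.** *If $|I|\ge2$ and $I$ is not an adjacent pair, then*

$$\|h_I\|_1\le2n\varepsilon\,(2Mn)^{|I|}.$$

*Proof.* Take $d=|I|$ and a placement with range $I$. Use Table A if $n\notin I$, and Table B with $p(d)=n$ otherwise. In both cases $|\gamma_p|\ge1/n$. Lemmas 5 and 6 give $n^{-d-1}M^{-d}\|h_I\|_1\le2^{d+1}\varepsilon$. ∎

**Lemma 8.** *If $\varepsilon=0$, then $h_{\{i,i+1\}}$ is antisymmetric for $i\le N-1$, and*

$$h_{\{N,n\}}=0,\qquad h_{\{n\}}=0,\qquad\sum_{i\le N}h_{\{i\}}(u)=0\quad\text{for all }u\in\Xi.$$

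*Proof.* Take $d=2$. By Lemma 5, every nonconstant component of $\Psi$ vanishes.

For $I=\{i,i+1\}$ with $i\le N-1$, use Table A. The two placements in Lemma 6 have the same nonzero $\gamma_p$. Hence $h_I(a_1,a_2)+h_I(a_2,a_1)=0$.

For $I=\{N,n\}$, Lemma 6 gives

$$\gamma_2h_I(a_1,a_2)+\gamma_1h_I(a_2,a_1)=0.$$

Table B shows that $h_I$ is symmetric. Table A has $\gamma_1+\gamma_2\ne0$, so $h_I=0$.

For the singletons, take $v_2(0)=v_2(1)$. Put $v_1(1)$ below all other values and $v_1(0)$ above them. Then $\varphi_1=u_1$. If label 2 is the $k$th smallest among labels $2,\dots,n$, then $\varphi_2=1-u_1$. Otherwise $\varphi_2$ is constant. Both choices are available because $N\ge2$.

Consider the view in which label 1 is missing and label 2 is last. It arises from the placements $(p(1),p(2))=(n,N)$ and $(i,n)$ for $i\le N$. For the two choices, the component of $\Psi$ on its key is $\theta M^{-1}$ times

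$$h_{\{n\}}-\sum_{i\le N}h_{\{i\}}\qquad\text{and}\qquad h_{\{n\}},$$

respectively. Both must vanish. ∎

## Appendix D. Proof of the main theorem

Lemma 4 and Section 4.1 give (c)⇒(b), and (b)⇒(a) is immediate. Assume (a).

Suppose first that $\Xi$ is finite. By Lemmas 7 and 8,

$$h=1+\sum_{i\le N}h_{\{i\}}(\xi_i)+\sum_{i<N}h_{\{i,i+1\}}(\xi_i,\xi_{i+1}).$$

Put $G_i=h_{\{1\}}+\dots+h_{\{i\}}$, viewed as a function on $\Xi$, so that $G_N=0$. Then (3) holds with

$$\kappa_i(u,v)=h_{\{i,i+1\}}(u,v)+G_i(u)-G_i(v). \tag{8}$$

Now let $\Xi=[0,1)$. For each $b$, the law of $(\lfloor2^b\xi_i\rfloor)_{i\le n}$ is safe at rank $k$, because an algorithm may ignore the later digits of its seed. Its density $h^{(b)}$ therefore has the form (3).

The average of any density (3) over all permutations of the first $N$ coordinates equals $1$. Hence $0\le h^{(b)}\le N!$. Viewed as step functions on $[0,1)^n$, the $h^{(b)}$ form a bounded martingale under $\nu^n$, so they converge in $L^1$ to a bounded function $h$. The measures $h\,\nu^n$ and $\mu$ agree on dyadic cubes, so they are equal.

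The Hoeffding components also converge in $L^1$. The identities of Lemmas 7 and 8 thus hold almost everywhere for $h$, and (8) gives (3) after a change on a null set. ∎

**Proof of Corollary 1.** The density (3) does not involve $\xi_n$, which gives part 1. Under the assumption of part 2, the density equals its average over permutations of the first $N$ coordinates, which is $1$.

For part 3, uniform marginals give $\kappa_i=h_{\{i,i+1\}}$ in (8). Fix $r\in\{0,1,2\}$, and average $h$ over the coordinates congruent to $r+2$ modulo $3$. This leaves

$$1+\sum_{i\equiv r}\kappa_i(\xi_i,\xi_{i+1})\ge0.$$

The terms involve disjoint pairs of variables, and $\min\kappa_i=-\max\kappa_i$. So $\sum_{i\equiv r}\max\kappa_i\le1$. Summing over $r$ gives $h\le4$. ∎

## Appendix E. Random bits

**Proof of Theorem 3.** Independent seeds use $nb$ bits and are safe. Every vector produced by an $s$-bit generator has probability at least $2^{-s}$, so Corollary 1 gives $s(0)\ge nb-2$. From now on, $M\ge n\ge3$.

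*Lower bound.* Consider an $s$-bit generator with $\operatorname{ex}_k\le\varepsilon$. Uniform marginals force $s\ge b$. Put $d=\lfloor s/b\rfloor+2$, so that $d\le3s/b$ and $M^d\ge2^{s+1}$. If $d>n/2$, then $s>nb/6$ and we are done.

Otherwise let $I_0=\{1,3,\dots,2d-1\}$. The density of $\xi_{I_0}$ is $\sum_{I\subseteq I_0}h_I$. It vanishes on at least half of $\Xi^d$, so its $L^1$ distance from $1$ is at least $1$. Its singleton components vanish, and $I_0$ contains no adjacent pair. By Lemma 7,

$$1\le2n\varepsilon(1+2Mn)^d\le\varepsilon M^{2+3d}\le\varepsilon M^{4d}.$$

Thus $\log_2(1/\varepsilon)\le4db\le12s$, and $b+\log_2(1/\varepsilon)\le13s$.

*Upper bound.* For fixed data, the miscoverage event has the form

$$\big\{\xi:\ \#\{i:g_i(\xi_i)\le g_n(\xi_n)\}\le k\big\}$$

for some functions $g_i:\Xi\to\mathbb R$. It depends only on the weak ordering of $nM$ numbers, so there are at most $(nM)^{nM}$ such events.

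Let $m$ be the power of two with $M^3/\varepsilon^2\le m<2M^3/\varepsilon^2$, and sample $m$ vectors independently from $\nu^n$. By Hoeffding's inequality, the probability that some event has empirical frequency more than $\varepsilon$ above its $\nu^n$-probability is at most

$$\exp\big(nM\ln(nM)-2m\varepsilon^2\big)<1.$$

Fix a sample for which this does not happen. The generator picks one of its $m$ vectors uniformly and adds one common uniform shift modulo $M$ to all coordinates. Each seed is then uniform.

A shifted event has the same form and the same $\nu^n$-probability. So, for every data set, the miscoverage exceeds its value under independent seeds by at most $\varepsilon$. Section 4.1 now gives $\operatorname{ex}_k\le\varepsilon$. The number of bits used is

$$b+\log_2m\le4b+2\log_2(1/\varepsilon)+1\le5\big(b+\log_2(1/\varepsilon)\big).\qquad∎$$
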